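\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\lhat}{\widehat{\ell}}
\DeclareMathOperator{\util}{Util}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Transparency in Repeated First-Price Auctions:\\ A Short Proof of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (STOC 2024) determined, up to logarithmic factors, the minimax regret of a first-price bidder who sees an item's value only after buying it. Their characterization covers four kinds of feedback and four kinds of environment. We give a short proof of all of it, with every bound at least as strong as the original. In the upper bounds, a symmetry argument replaces uniform convergence. In the lower bounds, a single family of perturbations of the uniform distribution gives both the $\sqrt T$ and the $T^{2/3}$ rate. The argument also removes the logarithmic gap from the $T^{2/3}$ regime and extends the smooth lower bounds to every smoothness parameter $\sigma<1$.
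\end{abstract}

\section{Introduction}

An advertiser bidding for an impression in a first-price auction knows neither what the competitors will offer nor what the impression is worth. Winning reveals the worth. What is revealed about the competitors is up to the platform, and this choice, the auction's \emph{transparency}, governs how quickly the advertiser can learn. \citet{CCCFL24} studied its effect in the following game.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Bidding Protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The environment holds a hidden value $V_t$ and a hidden top competing bid $M_t$.
\item The learner bids $B_t$ and earns $\util_t(B_t)$, where $\util_t(b)=(V_t-b)\,\I\{b\ge M_t\}$.
\item Part of the pair $(V_t,M_t)$ is disclosed.
\end{enumerate}
\end{minipage}}
\end{center}

Their main result gives the minimax regret in sixteen versions of this game, by means of four upper bounds and four lower bounds. We reprove all eight.

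\subsection{Overview of Our Results}

Table~\ref{tab:rates} is the characterization. Table~\ref{tab:bounds} compares the eight bounds behind it with the original ones, whose theorem numbers we keep. Each of our statements implies its counterpart, constants included.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Stochastic i.i.d.} & \multicolumn{2}{c}{Adversarial}\\
Feedback & Smooth & General & Smooth & General\\
\midrule
Full & $\widetilde\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$ & $\Theta(T)$\\
Transparent & $\widetilde\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$ & $\Theta(T)$\\
Semi-transparent & $\Theta(T^{2/3})$ & $\Theta(T^{2/3})$ & $\Theta(T^{2/3})$ & $\Theta(T)$\\
Bandit & $\Theta(T^{2/3})$ & $\Theta(T)$ & $\Theta(T^{2/3})$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for any fixed $\sigma\in(0,1)$. The tilde hides a factor of at most $\sqrt{\ln T}$.}
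\label{tab:rates}
\end{table}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\toprule
Thm. & Setting & \citet{CCCFL24} & This paper\\
\midrule
\ref{t1} & i.i.d., bandit & $\ge T/13$ & $\ge T/4$\\
\ref{t2} & i.i.d., semi-transp. & $\le 16(13+\sqrt{\ln T})T^{2/3}$ & $\le 10\,T^{2/3}$\\
\ref{t3} & smooth i.i.d., semi-transp. & $\ge \frac{3}{10^4}T^{2/3}$ \ ($\sigma\le\frac1{66}$, $T\ge8$) & $\ge \frac1{2048}T^{2/3}$ \ ($\sigma\le\frac12$)\\
\ref{t4} & i.i.d., transparent & $\le 3+C\sqrt{T\ln T}$, $C\approx 67$ & $\le (2+4\sqrt{\ln T})\sqrt T$\\
\ref{t5} & smooth i.i.d., full & $\ge \frac1{2048}\sqrt T$ \ ($\sigma\le\frac19$) & $\ge \frac1{2048}\sqrt T$ \ ($\sigma\le\frac12$)\\
\ref{t6} & smooth adv., bandit & $\le \frac{29}{\sigma}T^{2/3}$ & $\le (8+\frac1\sigma)T^{2/3}$\\
\ref{t7} & smooth adv., transparent & $\le 6(\frac1\sigma+\sqrt{\ln T})\sqrt T$ & $\le (\frac1\sigma+4\sqrt{\ln T})\sqrt T$\\
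\ref{t8} & adversarial, full & $\ge T/24$ & $\ge T/4$\\
\bottomrule
\end{tabular}
\caption{The eight bounds. Ours hold for all $T\ge1$. Theorems~\ref{t3} and~\ref{t5} also cover $\frac12<\sigma<1$, with smaller constants.}
\label{tab:bounds}
\end{table}

Apart from textbook properties of the KL divergence, we quote one result: the $O(\sqrt{NT})$ regret bound for $N$-armed bandits, which the original proof also quotes. It serves only to save a factor $\sqrt{\ln T}$ in Theorems~\ref{t2} and~\ref{t6}, which otherwise follow from Proposition~\ref{p:blocks} below.

\subsection{Technical Challenges}

\paragraph{The utility function.}
Utilities are discontinuous, so without smoothness the grid of candidate bids has to be learned. The original proof controls all cells of a sampled grid at once through a VC bound. It combines this with a quantile selection procedure in one algorithm and with growing epochs in another. However, regret is measured against a bid that does not depend on the sample, so only the cell containing that bid matters. By symmetry, $N-1$ samples make the expected rounding loss at most $1/N$. We can therefore use the first few competing bids as the grid and never change it.

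\paragraph{The feedback models.}
The hardest step is the $T^{2/3}$ lower bound, since semi-transparent feedback shows the learner a real number in every round. The original proof designs a density with a flat expected utility and perturbs it. It then simulates the auction's feedback inside an auxiliary bandit problem, using a measure-theoretic representation theorem. We let $M_t$ be uniform, and let it influence only which half of $[0,1]$ contains $V_t$. All the information in a round then lies in which of three events occurred, and the KL divergence is a sum of two terms. No simulation or auxiliary problem is needed.

\paragraph{Lower bounds.}
Our family of distributions can add any function of small slope to the expected utility. Changing two parameters thus gives the $\sqrt T$ lower bound, which originally had its own construction and analysis. Against an arbitrary adversary, we take the values to be the binary digits of the comparison bid. One independence observation then replaces two layers of randomness and a four-case calculation.

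\subsection{Related Work}

\paragraph{The original characterization.}
The proof of \citet{CCCFL24} is the only earlier proof of the whole characterization that we know of, and we retain several of its ideas. These are bidding zero to sample competing bids, rounding bids downwards, and creating a tent-shaped bump by exchanging high and low values while the law of $M_t$ stays fixed. Our proof of Theorem~\ref{t1} is their counting argument, moved to prices near $1/2$.

\paragraph{Auctions with unknown valuations.}
\citet{WPR16} studied second-price auctions in which the value is seen only by the winner. \citet{FPS18} treated general formats with their WIN-EXP algorithm. Proposition~\ref{p:blocks} is a special case of their Theorem~4.1, and we include its proof for completeness.

\paragraph{Lower bounds for continuous actions.}
Hiding a bump on a plateau is a standard method \citep{KL03,K04}, and its analysis in Lemma~\ref{l:test} follows \citet{ACFS02}. Bounds of order $T^{2/3}$ are known for first-price auctions with known values \citep{BGMMS19,PP25} and for market making \citep{CCCFP25}, in models that hide the competing price. They do not give Theorem~\ref{t3}. Indeed, with known values and i.i.d.\ competing bids, semi-transparent feedback permits regret $\widetilde O(\sqrt T)$ \citep{HZW20}.

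\paragraph{Learning thresholds.}
The symmetry in Lemma~\ref{l:sample} is the classical leave-one-out argument; see, e.g., \citet{HLW94}. The sequence in Theorem~\ref{t8} is the bisection adversary for thresholds \citep{L88}, a version of which \citet{CK17} use for piecewise constant payoffs.

\section{The Learning Model}

Values and bids lie in $[0,1]$, and the learner knows $T$. An algorithm $\cA$ computes $B_t$ from its past feedback and a random seed that is independent of the sequence $(V_t,M_t)_{t\le T}$. Its regret in a given environment is
\[
\sup_{b\in[0,1]}\E\Bigl[\sum_{t=1}^T\bigl(\util_t(b)-\util_t(B_t)\bigr)\Bigr],
\]
and $R_T(\cA)$ denotes the supremum of this quantity over the class of environments under study.

\paragraph{The environments.}
A distribution on $[0,1]^2$ is \emph{$\sigma$-smooth}, for $\sigma\in(0,1]$, if it has a density bounded by $1/\sigma$. An \emph{i.i.d.}\ environment draws the pairs independently from one distribution, which may or may not be required to be $\sigma$-smooth. An \emph{adversarial} environment is any fixed sequence of pairs. A \emph{$\sigma$-smooth adversarial} environment is any process in which each pair has a $\sigma$-smooth law.

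\paragraph{The feedback.}
The learner always knows whether it won, and it observes the following.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& Full & Transparent & Semi-transparent & Bandit\\
\midrule
After a win ($B_t\ge M_t$) & $V_t,M_t$ & $V_t,M_t$ & $V_t$ & $V_t$\\
After a loss ($B_t<M_t$) & $V_t,M_t$ & $M_t$ & $M_t$ & the symbol $\star$\\
\bottomrule
\end{tabular}
\end{center}
The minimax regret can only grow when feedback is removed or the class of environments is enlarged. Smooth i.i.d.\ environments belong to both the i.i.d.\ class and the smooth adversarial class, and always bidding $0$ has regret at most $T$. Hence Theorems~\ref{t1}--\ref{t8} imply every entry of Table~\ref{tab:rates}.

\section{The Stochastic i.i.d.\ Setting}

We proceed from the poorest feedback to the richest. Throughout this section, $B_t$ is independent of $(V_t,M_t)$.

\subsection{I.I.D.\ -- Bandit Feedback}

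With binary values, the learner can reach only finitely many bids, and the profitable ones can be placed elsewhere.

\begin{theorem}\label{t1}
For i.i.d.\ environments and bandit feedback, every algorithm $\cA$ has $R_T(\cA)\ge T/4$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,\frac12)$ and an integer $K\ge1$, and put $\theta_k=\frac12+k\delta/K$. In environment $k\in\{1,\dots,K\}$, the $V_t$ are independent fair bits and $M_t=\theta_{k-V_t}$. The bid $\theta_{k-1}$ wins exactly when $V_t=1$, so its expected utility is at least $\frac14-\frac\delta2$. A bid outside $J_k=[\theta_{k-1},\theta_k)$ either always loses or always wins at a price above $\frac12$, so its expected utility is at most $0$.

The feedback lies in $\{0,1,\star\}$. Given the seed, all bids of $\cA$ therefore lie in a set of at most $3^T$ points that does not depend on $k$. As the $J_k$ are disjoint, for some $k$ this set meets $J_k$ with probability at most $3^T/K$. The regret in that environment is at least $T(\frac14-\frac\delta2-3^T/K)$. Let $K\to\infty$ and $\delta\to0$.
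\end{proof}

\subsection{I.I.D.\ -- Semi-Transparent Feedback}

\subsubsection{A \texorpdfstring{$T^{2/3}$}{T\^{}(2/3)} Upper Bound}

All our algorithms run a routine on a finite grid $\cX\subset[0,1]$ that contains $0$ and has at most $N$ points, where $N\le T$. If $x$ is the largest grid point not exceeding a bid $b$, then
\begin{equation}\label{e:round}
\util_t(b)-\util_t(x)\le\I\{x<M_t\le b\}.
\end{equation}
Indeed, on the indicated event the difference is $V_t-b\le1$. Otherwise both bids lose, or both win and $x$ pays no more than $b$.

We say that a routine has \emph{guarantee} $\rho$ if its expected regret against each grid point is at most $\rho$, for every grid of at most $N$ points and every fixed sequence of at most $T$ pairs.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textsc{Sampled Grid.} Bid $0$ in rounds $1,\dots,N-1$. In the remaining rounds, run the routine on $\cX=\{0,M_1,\dots,M_{N-1}\}$.
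\end{minipage}}
\end{center}
Semi-transparent feedback suffices to build this grid: a losing bid reveals $M_t$, and if the bid $0$ wins then $M_t=0$.

\begin{lemma}\label{l:sample}
In an i.i.d.\ environment, \textsc{Sampled Grid} with a routine of guarantee $\rho$ has regret at most $N-1+T/N+\rho$.
\end{lemma}
\begin{proof}
Fix $b$, let $x$ be as in \eqref{e:round}, and let $t\ge N$. If $x<M_t\le b$, then $M_t$ is the unique largest among those of $M_1,\dots,M_{N-1},M_t$ that are at most $b$. At most one of these $N$ variables has this property, and all are equally likely to have it. Thus $\Pb[x<M_t\le b]\le1/N$.

By \eqref{e:round}, replacing $b$ with $x$ in rounds $N,\dots,T$ costs at most $T/N$ in expectation. Conditionally on the entire sequence of pairs, $\cX$ and $x$ are fixed, so the routine loses at most $\rho$ against $x$. Each of the first $N-1$ rounds costs at most $1$, because $\util_t(0)\ge0$.
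\end{proof}

The first routine we use is the INF algorithm of \citet{AB10}, in the following form.

\begin{fact}[{\citealp[Theorem~4 of the arXiv version, with $m=1$]{ABL14}}]\label{f:inf}
For the $N$-armed bandit problem with horizon $T$, there is an algorithm whose expected regret is at most $2\sqrt{2NT}$ on every fixed sequence of losses in $[0,1]$.
\end{fact}

The loss $(1-\util_t(B_t))/2$ lies in $[0,1]$ and can be computed from bandit feedback. For $N=\lceil T^{1/3}\rceil\le2T^{1/3}$, this gives a routine with guarantee
\begin{equation}\label{e:inf}
\rho=4\sqrt{2NT}\le8\,T^{2/3}.
\end{equation}

\begin{theorem}\label{t2}
For i.i.d.\ environments and semi-transparent feedback, some algorithm $\cA$ has $R_T(\cA)\le10\,T^{2/3}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:sample} with $N=\lceil T^{1/3}\rceil$ and \eqref{e:inf}.
\end{proof}

\subsubsection{A \texorpdfstring{$T^{2/3}$}{T\^{}(2/3)} Lower Bound for Smooth Environments}\label{s:family}

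Fix $\sigma\in(0,1)$ and set
\[
r=\tfrac1{16}\min\{1,\tfrac1\sigma-1\},\qquad c_\sigma=r^2/8 .
\]
In particular, $c_\sigma=1/2048$ whenever $\sigma\le\frac12$. Given a Lipschitz function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $|\varphi'|\le3r$, let $(V,M)$ have the density
\[
f(v,m)=\begin{cases}1+4\varphi'(m)&\text{if }v\ge\frac12,\\[2pt] 1-4\varphi'(m)&\text{if }v<\frac12.\end{cases}
\]
Then $\frac14\le f\le\frac1\sigma$, and $M$ is uniform. A bid $b$ has three possible \emph{outcomes}:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Outcome & Probability & Semi-transparent feedback, given the outcome\\
\midrule
loss & $1-b$ & $M$, uniform on $(b,1]$\\
win with $V\ge\frac12$ & $b/2+2\varphi(b)$ & $V$, uniform on $[\frac12,1]$\\
win with $V<\frac12$ & $b/2-2\varphi(b)$ & $V$, uniform on $[0,\frac12)$\\
\bottomrule
\end{tabular}
\end{center}
The two kinds of win have mean values $\frac34$ and $\frac14$, and the expected payment is $b^2$. So the expected utility of $b$ is
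\begin{equation}\label{e:utility}
\tfrac b2-b^2+\varphi(b)=\tfrac1{16}-(b-\tfrac14)^2+\varphi(b).
\end{equation}

We use $\varphi$ to cut off the top of this parabola and place a tent on the resulting plateau. Take an integer $K\ge2$ and a slope $s\in(0,r]$. Let $I_1,\dots,I_K$ be disjoint open subintervals of $[\frac14-r,\frac14+r]$ of length $2r/K$, and define
\[
\varphi_0(b)=\min\{(b-\tfrac14)^2-r^2,\,0\},\qquad
\varphi_k(b)=\varphi_0(b)+s\cdot\dist(b,\mathbb R\setminus I_k)\quad(1\le k\le K).
\]
These functions vanish at $0$ and satisfy $|\varphi_k'|\le 2r+s\le3r$. Let $f_k$ be the density associated with $\varphi_k$, and let $\E^k$ denote expectation in the $\sigma$-smooth i.i.d.\ environment with that density. By \eqref{e:utility}, in environment $k\ge1$ a bid outside $I_k$ earns at most $\frac1{16}-r^2$, whereas the midpoint of $I_k$ earns $\frac1{16}-r^2+h$. Here
\[
h=sr/K
\]
is the height of the tent.

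The next lemma applies to any of the feedback models. Let $d_k(b)=\kl(P,Q)$, where $P$ and $Q$ are the laws of one round's feedback for the bid $b$ in environments $0$ and $k$, respectively.

\begin{lemma}\label{l:test}
Let $D_k=\sum_{t=1}^T\E^0[d_k(B_t)]$. If $\frac1K\sum_{k=1}^KD_k\le\frac18$, then the learner has regret at least $hT/4$ in one of the environments $1,\dots,K$.
\end{lemma}
\begin{proof}
By the chain rule, $D_k$ is the KL divergence between the laws of the whole history (seed and feedback) in environments $0$ and $k$. Let $F_k\in[0,1]$ be the fraction of rounds with $B_t\in I_k$. Pinsker's inequality gives $\E^k[F_k]\le\E^0[F_k]+\sqrt{D_k/2}$. Since $\sum_kF_k\le1$ and the square root is concave,
\[
\frac1K\sum_{k=1}^K\E^k[F_k]\le\frac1K+\sqrt{\frac1{16}}\le\frac34 .
\]
The regret in environment $k$ is at least $hT(1-\E^k[F_k])$, and the claim follows.
\end{proof}

To bound $d_k$ we use the following consequence of $\ln z\le z-1$, valid for probability densities $p,q$ with respect to any measure:
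\begin{equation}\label{e:chi}
\kl(p,q)\le\int p\Bigl(\frac pq-1\Bigr)=\int\frac{(p-q)^2}{q}.
\end{equation}

\begin{theorem}\label{t3}
Let $\sigma\in(0,1)$. For $\sigma$-smooth i.i.d.\ environments and semi-transparent feedback, every algorithm $\cA$ has $R_T(\cA)\ge c_\sigma T^{2/3}$.
\end{theorem}
\begin{proof}
Take $K=\lfloor T^{1/3}\rfloor+1$ and $s=r$, so that $h=r^2/K$. The feedback determines the outcome, and given the outcome its law does not depend on $\varphi$. Hence $d_k(b)$ is the divergence between the two laws of the outcome.

These laws coincide if $b\notin I_k$. If $b\in I_k$, only the two winning probabilities change, each by at most $2h$. Both are at least $b/8\ge1/64$, because $f_k\ge\frac14$ and $b\ge\frac3{16}$. By \eqref{e:chi},
\[
d_k(b)\le2\cdot64\cdot(2h)^2\,\I\{b\in I_k\}=512h^2\,\I\{b\in I_k\}.
\]
The $I_k$ are disjoint, so $\frac1K\sum_kD_k\le512h^2T/K=512r^4T/K^3\le\frac1{128}$. Lemma~\ref{l:test} and $K\le2T^{1/3}$ give $R_T(\cA)\ge r^2T/(4K)\ge c_\sigma T^{2/3}$.
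\end{proof}

\subsection{I.I.D.\ -- Transparent/Full Feedback}

\subsubsection{A \texorpdfstring{$\sqrt T$}{sqrt T} Upper Bound}

The competing bid splits the grid into two blocks, the losing bids and the winning bids. Transparent feedback reveals the utilities on the whole block that contains $B_t$. Exponential weights can exploit this.

\begin{proposition}[\citealp{FPS18}]\label{p:blocks}
Suppose that each pair $(V_t,M_t)$ determines a partition of the grid into at most $d$ blocks, and that the learner observes the block $C_t$ containing $B_t$, together with $\util_t$ on $C_t$. Then there is a routine with guarantee $2\sqrt{2dT\ln N}$.
\end{proposition}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$ and $\eta=\sqrt{\ln N/(2dT)}$. Put $\ell_t=1-\util_t\in[0,2]$. Draw $B_t$ from $p_t=w_t/W_t$, where
\[
w_t(x)=\exp\Bigl(-\eta\sum_{j<t}\lhat_j(x)\Bigr),\qquad W_t=\sum_{x\in\cX}w_t(x),\qquad
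\lhat_t(x)=\frac{\ell_t(x)\,\I\{x\in C_t\}}{p_t(C_t)} .
\]
Given the past, each block $C$ is selected with probability $p_t(C)$. Thus $\lhat_t(x)$ has conditional mean $\ell_t(x)$, and $\sum_yp_t(y)\lhat_t(y)^2\le4/p_t(C_t)$ has conditional mean at most $4d$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and then $\ln z\le z-1$, we get for every $x\in\cX$
\[
-\eta\sum_t\lhat_t(x)-\ln N\le\sum_t\ln\frac{W_{t+1}}{W_t}
\le\sum_t\sum_{y\in\cX}p_t(y)\Bigl(-\eta\lhat_t(y)+\frac{\eta^2}2\lhat_t(y)^2\Bigr).
\]
Taking expectations and rearranging bounds the regret against $x$ by $(\ln N)/\eta+2\eta dT=2\sqrt{2dT\ln N}$.
\end{proof}

Bandit feedback corresponds to singleton blocks and $d=N$, which recovers \eqref{e:inf} up to a factor $\sqrt{\ln T}$ without Fact~\ref{f:inf}. For transparent feedback, $d=2$ and $N\le T$ give the guarantee
\begin{equation}\label{e:two}
\rho=4\sqrt{T\ln T}.
\end{equation}

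\begin{theorem}\label{t4}
For i.i.d.\ environments and transparent feedback, some algorithm $\cA$ has $R_T(\cA)\le(2+4\sqrt{\ln T})\sqrt T$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:sample} with $N=\lceil\sqrt T\rceil$ and \eqref{e:two}.\footnote{The original algorithm for this case does not need to know $T$. Our bound holds on every initial segment of the $T$ rounds, so restarting with horizons $1,2,4,\dots$ achieves the same at the cost of a factor $2+\sqrt2$.}
\end{proof}

\subsubsection{A \texorpdfstring{$\sqrt T$}{sqrt T} Lower Bound for Smooth Environments}

We return to the environments of Section~\ref{s:family}, now with two shallow tents.

\begin{theorem}\label{t5}
Let $\sigma\in(0,1)$. For $\sigma$-smooth i.i.d.\ environments and full feedback, every algorithm $\cA$ has $R_T(\cA)\ge c_\sigma\sqrt T$.
\end{theorem}
\begin{proof}
Take $K=2$ and $s=r/\sqrt T$, so that $h=r^2/(2\sqrt T)$. The densities $f_0$ and $f_k$ differ by $\pm4s$ on the strip $[0,1]\times I_k$, which has area $r$, and agree elsewhere. Since $f_k\ge\frac14$, inequality \eqref{e:chi} gives $d_k(b)\le64s^2r$ for every $b$. Hence $D_k\le64r^3\le\frac1{64}$, and Lemma~\ref{l:test} gives $R_T(\cA)\ge hT/4=c_\sigma\sqrt T$.
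\end{proof}

The condition $\sigma<1$ in Theorems~\ref{t3} and~\ref{t5} is necessary. The only $1$-smooth distribution is the uniform one, for which bidding $\frac14$ has no regret.

\section{The Adversarial Setting}

Against a smooth adversary, we run the two routines above on a fixed grid. We then show that no algorithm can learn against an unrestricted adversary.

\subsection{Smooth -- Bandit Feedback}

\begin{lemma}\label{l:uniform}
In a $\sigma$-smooth adversarial environment, a routine of guarantee $\rho$ run on the grid $\{0,\frac1N,\dots,\frac{N-1}N\}$ has regret at most $T/(\sigma N)+\rho$.
\end{lemma}
\begin{proof}
In \eqref{e:round} we have $b-x\le1/N$, so $\Pb[x<M_t\le b]\le1/(\sigma N)$. Conditionally on the sequence of pairs, the routine loses at most $\rho$ against $x$.
\end{proof}

\begin{theorem}\label{t6}
For $\sigma$-smooth adversarial environments and bandit feedback, some algorithm $\cA$ has $R_T(\cA)\le(8+\frac1\sigma)T^{2/3}$.
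\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:uniform} with $N=\lceil T^{1/3}\rceil$ and \eqref{e:inf}.
\end{proof}

\subsection{Smooth -- Transparent Feedback}

\begin{theorem}\label{t7}
For $\sigma$-smooth adversarial environments and transparent feedback, some algorithm $\cA$ has $R_T(\cA)\le(\frac1\sigma+4\sqrt{\ln T})\sqrt T$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:uniform} with $N=\lceil\sqrt T\rceil$ and \eqref{e:two}.
\end{proof}

Neither algorithm needs to know $\sigma$.

\subsection{Non-Smooth -- Full Feedback}

\begin{theorem}\label{t8}
For adversarial environments and full feedback, every algorithm $\cA$ has $R_T(\cA)\ge T/4$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,\frac12)$, draw independent fair bits $V_1,\dots,V_T$ in advance, and set
\[
M_t=\frac12+\delta\Bigl(2^{-t}+\sum_{j<t}V_j2^{-j}\Bigr),\qquad
\theta=\frac12+\delta\sum_{j\le T}V_j2^{-j}.
\]
Since $\sum_{t<j\le T}V_j2^{-j}<2^{-t}$, we have $\theta\ge M_t$ exactly when $V_t=1$. So $\theta$ earns at least $\frac14-\frac\delta2$ per round in expectation. On the other hand, $V_t$ is independent of $(B_t,M_t)$ and $M_t\ge\frac12$, so
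\[
\E[\util_t(B_t)]=\E\bigl[(\tfrac12-B_t)\,\I\{B_t\ge M_t\}\bigr]\le0 .
\]
Some realization of the bits therefore gives a fixed sequence, and a fixed bid $\theta$, against which the regret is at least $T(\frac14-\frac\delta2)$. Let $\delta\to0$.
\end{proof}

\section{Conclusion}

The four upper bounds follow from the rounding inequality \eqref{e:round} by pairing one of two grids with one of two routines. The two smooth lower bounds come from one family of densities, and the two linear ones from selling a fair bit at a price near $\frac12$. The dependence on $T$ is determined up to constants in the $T^{2/3}$ and linear regimes. As in the original work, a factor $\sqrt{\ln T}$ separates the bounds in the $\sqrt T$ regime, and we do not determine the optimal dependence on $\sigma$.

\begin{thebibliography}{99}\small

\bibitem[Audibert and Bubeck(2010)]{AB10}
J.-Y. Audibert and S. Bubeck.
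Regret bounds and minimax policies under partial monitoring.
\emph{Journal of Machine Learning Research}, 11:2785--2836, 2010.

\bibitem[Audibert et~al.(2014)]{ABL14}
J.-Y. Audibert, S. Bubeck, and G. Lugosi.
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1):31--45, 2014. arXiv:1204.4710.

\bibitem[Auer et~al.(2002)]{ACFS02}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Balseiro et~al.(2019)]{BGMMS19}
S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider.
Contextual bandits with cross-learning.
In \emph{NeurIPS}, 2019. arXiv:1809.09582.

\bibitem[Cesa-Bianchi et~al.(2024)]{CCCFL24}
N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi.
The role of transparency in repeated first-price auctions with unknown valuations.
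In \emph{STOC}, pages 225--236, 2024. Full version: arXiv:2307.09478.

\bibitem[Cesa-Bianchi et~al.(2025)]{CCCFP25}
N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari, and V. Pathak.
Market making without regret.
In \emph{COLT}, 2025. arXiv:2411.13993.

\bibitem[Cohen-Addad and Kanade(2017)]{CK17}
V. Cohen-Addad and V. Kanade.
Online optimization of smoothed piecewise constant functions.
In \emph{AISTATS}, 2017. arXiv:1604.01999.

\bibitem[Feng et~al.(2018)]{FPS18}
Z. Feng, C. Podimata, and V. Syrgkanis.
Learning to bid without knowing your value.
In \emph{EC}, pages 505--522, 2018. arXiv:1711.01333.

\bibitem[Han et~al.(2020)]{HZW20}
Y. Han, Z. Zhou, and T. Weissman.
Optimal no-regret learning in repeated first-price auctions.
arXiv:2003.09795, 2020.

\bibitem[Haussler et~al.(1994)]{HLW94}
D. Haussler, N. Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
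\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Kleinberg(2004)]{K04}
R. Kleinberg.
Nearly tight bounds for the continuum-armed bandit problem.
In \emph{NIPS}, 2004.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R. Kleinberg and T. Leighton.
The value of knowing a demand curve: Bounds on regret for online posted-price auctions.
In \emph{FOCS}, 2003.

\bibitem[Littlestone(1988)]{L88}
N. Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Potfer and Perchet(2025)]{PP25}
M. Potfer and V. Perchet.
Comparing uniform price and discriminatory multi-unit auctions through regret minimization.
arXiv:2510.19591, 2025.

\bibitem[Weed et~al.(2016)]{WPR16}
J. Weed, V. Perchet, and P. Rigollet.
Online learning in repeated auctions.
In \emph{COLT}, pages 1562--1583, 2016.

\end{thebibliography}

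\end{document}
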